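# A Sharp Small-Gap Exploration Limit for Sociable Agents Using a Common UCB Rule with Shared Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madhushani and Leonard studied $K$ bandit agents on a graph. Agent $k$ observes its $d_k$ neighbors with probability $p_k$, its sociability, and agents that choose the same option at the same time receive the same reward. Their rule adds a confidence bonus to the mean of all observed rewards. We determine how far a different bonus can improve it. We assume Gaussian rewards, a connected graph and independent observation links. We allow any monotone bonus of moderate growth that is common to all agents and gives subpolynomial regret. In the worst case over vanishing gaps, the least achievable number of observations of a suboptimal option, at the least informed agent, is exactly $\alpha^*$ times the Lai–Robbins number. The constant $\alpha^*$ is explicit and lies between $1+\min_k p_kd_k$ and $2+\min_k p_kd_k$. It follows that on a regular graph with equal sociabilities $p<1$, every such rule has strictly larger asymptotic group regret than $K$ optimal isolated agents. On the all-to-all graph, with at least two sociabilities below one, we find the exact optimal small-gap group regret. With unequal sociabilities it can approach the regret of a single agent.

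## I. Introduction

Foragers that watch one another can divide the cost of exploring unfamiliar patches. However, two foragers that visit a patch on the same day meet the same conditions, so their two outcomes carry the information of one. A forager that averages everything it sees must allow for this repetition by exploring more. Whether watching pays depends on which effect is larger.

The multi-armed bandit (MAB) problem provides a benchmark. Lai and Robbins [1] showed that, with Gaussian rewards of unit variance, an isolated agent with subpolynomial regret must sample an option with gap $\Delta$ about $2\log T/\Delta^2$ times in $T$ steps. Upper confidence bound (UCB) rules [2] attain this number when properly tuned [3, Ch. 8]. We use it as our unit.

Madhushani and Leonard [4] introduced a multi-agent problem with stochastic observations and shared rewards. To allow for repetition they multiply the variance in the bonus by the number of agents $K$. Their bound on each agent's samples is $4K(\xi+1)$ units, with $\xi>1$, and sociability affects only its lower-order terms. The sequel [5] treats costly observations.

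Related work mostly gives each agent independent rewards. For that setting, Kolla, Jagannathan and Gopalan [6] prove, for a class of policies that includes UCB, that each neighborhood must collect one unit of observations. The paper [7] gives upper bounds that depend on observation probabilities, and [8] shows that an observer can have bounded regret. We know of no lower bound for the model of [4] that captures the cost of repetition or its dependence on sociability.

In this paper we prove such a bound and match it for small gaps. We keep the estimator of [4], assume Gaussian rewards and independent links on a connected graph, and optimize over all common bonuses satisfying Definition 1 below. The answer is an explicit constant $\alpha^*$, which is determined to within one by the agent that observes the fewest neighbors on average. It is approached by the bonus formula of [4], provided that the correction $f(t)$ in that formula is logarithmic. With sublogarithmic $f$, as required in [4], the best constant is $1+\min_kd_k$ whatever the sociabilities. On regular graphs, rules of this class can beat isolation only if the sociabilities are heterogeneous.

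The closest argument to our lower bound is that of Fan and Glynn [9]. They use a change of measure to show that a single UCB agent that underestimates the variance has polynomial regret. Our change of measure correlates the rewards with the observation pattern and makes the whole network abandon the best option within $K$ steps. Its cost is given by a least-norm problem of the kind that governs multivariate Gaussian tails [10]. Our upper bound uses peeling [11], as [4] does, together with the spread of a good action through a connected network, an idea of Bala and Goyal [12]. The division of regret in Theorem 3 has the form of a public goods equilibrium [13].

Section II defines the problem. Section III gives the constant, the lower and upper bounds, and the exact regret on the all-to-all graph. Section IV evaluates the results on the examples of [4]. We conclude in Section V and prove the theorems in the Appendix.

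## II. Multi-agent Multi-armed Bandit Problem

There are $K\ge2$ agents on a connected undirected graph, and $N\ge2$ options. Agent $k$ has neighbor set $\mathcal V_k$, degree $d_k$ and sociability $p_k\in(0,1]$. Let $d_{\min}=\min_kd_k$.

Every agent that chooses option $i$ at step $t$ receives the same reward $X_i^t\sim\mathcal N(\mu_i,1)$. Rewards are independent over $i$ and $t$. An *instance* is a vector of means with a unique maximum. In the analysis we call the optimal option $1$ and write $\Delta_i=\mu_1-\mu_i$.

Let $I^t_{kj}$ indicate that agent $k$ observes the choice and reward of agent $j$ at step $t$. We set $I^t_{kk}=1$, and $I_{kj}^t=0$ for other non-neighbors. For $j\in\mathcal V_k$ the link $I^t_{kj}$ is Bernoulli$(p_k)$. The paper [4] specifies only these marginals. We take the links to be independent over ordered pairs and steps, and independent of the rewards.

Let $\varphi_k^t$ be the choice of agent $k$ at step $t$, and let $n_i^k(T)$ be the number of times it chooses $i$ up to step $T$. Its regret is $R^k(T)=\sum_i\Delta_in_i^k(T)$. Its observation count and estimate are those of [4]:

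$$
N_i^k(T)=\sum_{t\le T}\sum_j I^t_{kj}\mathbb I_{\{\varphi_j^t=i\}},\qquad
\hat\mu_i^k(T)=\frac1{N_i^k(T)}\sum_{t\le T}\sum_j X_i^tI^t_{kj}\mathbb I_{\{\varphi_j^t=i\}}.
$$

**Definition 1.** A *bonus* is a function $C(n,t)\ge0$ that is nonincreasing in $n$, nondecreasing in $t$, and satisfies $\sup_{n\ge1}\sqrt n\,C(n,t)=o(\sqrt t)$. Under its *sampling rule*, the agents first try each option once, in a common order. At each step $t+1>N$, agent $k$ chooses an option that maximizes

$$
Q_i^k(t)=\hat\mu_i^k(t)+C(N_i^k(t),t),
$$

with ties broken in a fixed way. The bonus is *consistent* if $\mathbb ER^k(T)=o(T^a)$ for every $a>0$, every agent and every instance.

The bonus may depend on the graph and on all the sociabilities. The rule of [4] uses

$$
C(n,t)=\frac{\sqrt{2\alpha\,(n+f(t))\log t}}{n},\tag{1}
$$

with $\alpha=K(\xi+1)$ and with $f$ *sublogarithmic*, meaning nonnegative, nondecreasing and $o(\log t)$.

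The links at a step are independent of the choices at that step, so

$$
\mathbb EN_i^k(T)=\mathbb En_i^k(T)+p_k\sum_{j\in\mathcal V_k}\mathbb En_i^j(T).\tag{2}
$$

Lower bounds on observations are therefore lower bounds on regret. For $\Delta>0$ and $i\ne1$ define

$$
\eta(\Delta,t)=\min\{n\ge1:C(n,t)\le\Delta\},\qquad
\Omega_i(T)=\frac{\Delta_i^2}{2\log T}\,\mathbb E\min_kN_i^k(T).
$$

Thus $\Omega_i$ counts the observations of the least informed agent in Lai–Robbins units.

Let $D_\varepsilon$ be the supremum of $N_i^k(t)$ over all $i,k,t$ with $|\hat\mu_i^k(t)-\mu_i|\ge\varepsilon$, or zero if there are none.

**Lemma 1.** Let $Z(t)=\pm N_i^k(t)(\hat\mu_i^k(t)-\mu_i)$, with either sign. For $\varepsilon,z>0$,

$$
\mathbb P\Big(\sup_t\,[Z(t)-\varepsilon N_i^k(t)]\ge z\Big)\le e^{-2\varepsilon z/K}.
$$

The same holds if only the observations after a given stopping time are counted. Moreover, $\mathbb P(D_\varepsilon\ge n)\le2NKe^{-\varepsilon^2n/(2K)}$.

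*Proof of Lemma 1:* At each step the agent sees $M\le K$ copies of $X_i^t$, and $M$ is independent of $X_i^t$. Since $M^2\le KM$, the process $\exp\big(\frac{2\varepsilon}K[Z(t)-\varepsilon N_i^k(t)]\big)$ is a supermartingale. The maximal inequality gives the first two claims. For the third, apply the first with $\varepsilon/2$ and $z=\varepsilon n/2$. ∎

## III. Performance Analysis

### A. The Exploration Constant

Suppose that the agents in a set $U$ choose the same option at some step. Agent $k$ then sees $M_k^U=\sum_{j\in U}I_{kj}$ copies of its reward. These variables are independent over $k$. When $U$ contains all agents we write $M_k$, which has mean and variance

$$
m_k=1+p_kd_k,\qquad v_k=p_k(1-p_k)d_k.
$$

Define $\alpha^*$ by minimizing over real functions $h$ of one step's links:

$$
\frac1{\alpha^*}=\min\big\{\mathbb Eh^2:\ \mathbb E[hM_k]\ge\sqrt{m_k}\ \text{ for all }k\big\}.\tag{3}
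$$

The variables $1$ and $(M_k-m_k)/\sqrt{v_k}$, for $v_k>0$, are orthonormal. Projecting $h$ onto their span gives

$$
\frac1{\alpha^*}=\min_{a\in\mathbb R}\Big[a^2+\sum_k\frac{(\sqrt{m_k}-am_k)_+^2}{v_k}\Big].
$$

A term with $v_k=0$ is read as the constraint $a\ge1/\sqrt{m_k}$.

**Lemma 2.**

(a) $\min_km_k\le\alpha^*\le\min_k(m_k+v_k/m_k)<1+\min_km_k$.

(b) If $m_k=m$ and $v_k=v$ for all $k$, then $\alpha^*=m+v/(Km)$.

(c) There are $y_k\ge0$ with $\sum_ky_k=1/\alpha^*$ such that, for every set $U$ and every $\lambda\in\mathbb R^K$,

$$
\mathbb E\Big(\sum_ky_k\lambda_kM_k^U\Big)^2\le\sum_ky_k\lambda_k^2\,\mathbb EM_k^U.\tag{4}
$$

*Proof of Lemma 2:* The constant $h=\max_km_k^{-1/2}$ is feasible in (3). By the Cauchy–Schwarz inequality, every feasible $h$ has $\mathbb Eh^2\ge m_k/(m_k^2+v_k)$. Since $v_k<m_k$, this proves (a). In (b), symmetry and convexity give a minimizer proportional to $\sum_kM_k$, and substitution gives the value.

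For (c), the Karush–Kuhn–Tucker conditions give a minimizer $h=\sum_ky_kM_k/\sqrt{m_k}$, where $y_k\ge0$ and constraint $k$ is tight whenever $y_k>0$. Hence $\mathbb Eh^2=\sum_ky_k$. Put $a=\mathbb Eh=\sum_ky_k\sqrt{m_k}>0$. For $y_k>0$, tightness reads

$$
1-y_kv_k/m_k=a\sqrt{m_k}.\tag{5}
$$

In particular, $y_km_k\le a\sqrt{m_k}\le1$.

Let $m_k^U$ and $v_k^U$ be the mean and variance of $M_k^U$. We claim that, for $y_k>0$,

$$
m_k^U-y_kv_k^U\ge\frac{a}{\sqrt{m_k}}\,(m_k^U)^2.\tag{6}
$$

We may assume $m_k^U>0$. Put $r=p_k|U\cap\mathcal V_k|\le m_k-1$ and $b=y_k(1-p_k)\le1/(1+r)$. If $k\in U$, the left side of (6) divided by $(m_k^U)^2$ is

$$
\psi(r)=\frac{1-b}{1+r}+\frac b{(1+r)^2}.
$$

If $k\notin U$, it is $(1-b)/r$. This is at least $\psi(r)$, because $(1-b)(1+r)\ge r\ge br$. The function $\psi$ is decreasing, and $\psi(m_k-1)=a/\sqrt{m_k}$ by (5). This proves (6).

By the Cauchy–Schwarz inequality and (6),

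$$
\Big(\sum_ky_k\lambda_km_k^U\Big)^2\le a\sum_k\frac{y_k(\lambda_km_k^U)^2}{\sqrt{m_k}}\le\sum_ky_k\lambda_k^2\,(m_k^U-y_kv_k^U).
$$

Adding the variance $\sum_ky_k^2\lambda_k^2v_k^U$ to both sides gives (4). ∎

The constant $\alpha^*$ is defined through steps at which all agents choose the same option. Inequality (4) shows that no other pattern of choices makes the network cheaper to mislead by small deviations. This is why the two bounds below match.

### B. Lower Bound

We first relate the bonus to the number of observations.

**Lemma 3.** Suppose that $\eta(\Delta,t)\to\infty$ for every $\Delta>0$. Fix an instance, an option $i\ne1$ and $\Delta'>\Delta_i$. Almost surely, for all large $T$, every agent $k$ with at most $T/8$ suboptimal choices up to step $T$ has $N_i^k(T)\ge\eta(\Delta',\lfloor T/2\rfloor)$.

*Proof of Lemma 3:* Let $\varepsilon=(\Delta'-\Delta_i)/3$. By Lemma 1, almost surely $D_\varepsilon$ is finite and all estimates are bounded over time. The agent chooses option $1$ at some step $s+1$ with $T/2\le s<T$, and $N_1^k(s)\ge T/4$. For large $T$, the growth condition gives $Q_1^k(s)\le\mu_1+2\varepsilon$. Hence

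$$
C(N_i^k(s),\lfloor T/2\rfloor)\le\mu_1+2\varepsilon-\hat\mu_i^k(s).
$$

The right side is bounded, so the hypothesis on $\eta$ forces $N_i^k(s)>D_\varepsilon$ for large $T$. The right side is then at most $\Delta'$. ∎

**Theorem 1.** Let $C$ be a consistent bonus.

(a) For every $\delta>0$ there is $\Delta\in\{\delta/\sqrt{m_1},\dots,\delta/\sqrt{m_K}\}$ such that, in every instance having an option with gap $\Delta$,

$$
\limsup_{T\to\infty}\ \min_{i:\,\Delta_i=\Delta}\Omega_i(T)\ge\alpha^*.
$$

(b) In every instance and for every $i\ne1$, $\liminf_T\Omega_i(T)\ge\min_km_k$. If all $m_k$ are equal, then $\liminf_T\Omega_i(T)\ge\alpha^*$.

(c) If $C$ has the form (1) with $f$ sublogarithmic, then $\liminf_T\Omega_i(T)\ge\alpha\ge1+d_{\min}$ in every instance and for every $i\neq1$.

*Proof of Theorem 1:* See Appendix.

Let $R_0(T)=\sum_{i\ne1}2\log T/\Delta_i$, the leading term in the regret of an optimal isolated agent.

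**Corollary 1.** Let the graph be $d$-regular and the bonus consistent. If all sociabilities equal $p$, then in every instance

$$
\liminf_{T\to\infty}\frac{\sum_k\mathbb ER^k(T)}{R_0(T)}\ge K+\frac{p(1-p)d}{(1+pd)^2}.
$$

For arbitrary sociabilities, the left side is at least $K$ if the bonus has the form (1) with $f$ sublogarithmic.

*Proof of Corollary 1:* With equal sociabilities, summing (2) gives $\sum_k\mathbb EN_i^k=(1+pd)\sum_k\mathbb En_i^k$. Apply Theorem 1(b) and Lemma 2(b). In general, $\sum_k\mathbb EN_i^k\le(1+d)\sum_k\mathbb En_i^k$, and Theorem 1(c) applies. ∎

Regular graphs are the class for which [4] develops its performance measure. On them, no choice of $\alpha$ and sublogarithmic $f$ lets the group beat optimal isolated agents at leading order.

### C. Matching Upper Bound

Suppose that the bonus has the form (1) and $f(t)/\log t\to c$. Solving a quadratic gives

$$
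\frac{\eta(\Delta,t)}{\log t}\to u(\Delta):=\frac{\alpha+\sqrt{\alpha^2+2\alpha c\Delta^2}}{\Delta^2}\le\frac{2\alpha}{\Delta^2}+c.\tag{7}
$$

**Theorem 2.** Use the bonus (1) with either

(i) $\alpha>\alpha^*$ and $f(t)=c\log t$, where $c\ge4\alpha^2K^3/(\alpha-\alpha^*)$; or

(ii) $\alpha>1+d_{\min}$ and $f$ sublogarithmic, so that $c=0$.

Then in every instance, for every agent $k$ and option $i\ne1$, both $\mathbb En_i^k(T)$ and $\mathbb E\min_jN_i^j(T)$ are at most $(u(\Delta_i)+o(1))\log T$. In particular, the bonus is consistent and

$$
\limsup_{T\to\infty}\Omega_i(T)\le\alpha+c\Delta_i^2/2.
$$

*Proof of Theorem 2:* See Appendix.

Define the *small-gap value* of a quantity to be its $\limsup_{\Delta\to0}\limsup_{T\to\infty}$ on the instances $(0,-\Delta,\dots,-\Delta)$. Theorems 1 and 2 together give the following.

**Corollary 2.** The infimum of the small-gap value of $\Omega_2$ over all consistent bonuses is $\alpha^*$. Over consistent bonuses of the form (1) with $f$ sublogarithmic, it is $1+d_{\min}$.

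### D. Exact Regret for All-to-all Observation

Let the graph be all-to-all, with $p_k<1$ for at least two agents. Let $S$ be the solution of

$$
S=\sum_{k:\,p_k<1}\frac{(1-p_kS)_+}{1-p_k}.\tag{8}
$$

The right side is continuous and nonincreasing in $S$, and it is at least $2$ at $S=1$. So the solution is unique and $S>1$. Let $x_k$ be the $k$th term in (8), with $x_k=0$ if $p_k=1$.

**Theorem 3.** In this setting:

(a) For the bonuses of Theorem 2, $\mathbb En_i^k(T)/\log T\to x_ku(\Delta_i)$ for every agent $k$ and option $i\ne1$.

(b) The infimum of the small-gap value of $\sum_k\mathbb ER^k(T)/R_0(T)$ over all consistent bonuses is $\alpha^*S$. Over consistent bonuses of the form (1) with $f$ sublogarithmic, it is $KS$.

*Proof of Theorem 3:* See Appendix.

The coefficient $x_k$ decreases with $p_k$ until it reaches zero. This confirms the all-to-all ranking proposed in [4] at leading order, up to ties at zero.

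Now let $p_1\to0$ and $p_k\to1$ for $k\ge2$. Lemma 2(a) gives $\alpha^*\to1$. Since $x_1\le1<S$, some $x_k$ with $k\ge2$ is positive, so $S<1/\min_{k\ge2}p_k\to1$. The optimal small-gap regret of the whole group therefore tends to that of one agent. With equal sociabilities it is at least $K$ times that of one agent.

## IV. Numerical Examples

We evaluate the formulas on the two networks of [4]. The values below are limits and involve no simulation. There are six agents, with sociabilities $(0.5,\,0.85,\,0.05,\,0.5,\,1,\,0.9)$. The choice $\xi=1.1$ in [4] gives $\alpha=12.6$.

On both graphs, $h=\sqrt{m_3}\,M_3/(m_3^2+v_3)$ is feasible in (3). With Lemma 2(a), this gives $\alpha^*=m_3+v_3/m_3$.

### A. All-to-all Observation

Here $\alpha^*=1.44$, $S=48/29$ and $x=(10,0,28,10,0,0)/29$. The small-gap values are as follows.

| Rule | $\Omega_2$ | Group regret divided by $R_0$ |
|---|---|---|
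| Rule of [4], with $f(t)=\log\log t$ | 12.6 | 20.86 |
| Infimum over (1) with sublogarithmic $f$ | 6 | 9.93 |
| Six optimal isolated agents | 1 | 6 |
| Infimum over all consistent bonuses | 1.44 | 2.38 |

A change of bonus can thus reduce the small-gap group regret by any factor below $8.75$, and by no factor above it.

### B. Cyclic Observation

Here $m_3=1.1$ and $v_3=0.095$, so $\alpha^*\approx1.186$. The best constant with sublogarithmic $f$ is $3$.

## V. Conclusions

For Gaussian shared rewards and independent links, we found the least small-gap exploration that a common bonus permits with the estimator of [4]. An agent that rarely observes lowers this limit for the whole connected network. On regular graphs, unequal sociability is necessary for any leading-order gain over optimal isolated agents.

The lower bound does not cover agents that use different bonuses or discard repeated rewards. The constant $c$ in Theorem 2 is large and has not been optimized, so the proved gain requires small gaps. The best trade-off between small and large gaps remains open.

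## Appendix

### Proof of Theorem 1

Let $\mathbb P'$ be a law for one step's links, with finite Kullback–Leibler divergence $\kappa_0$ from the true law. Let $g$ be a real function of those links. Put

$$
m_k'=\mathbb E'M_k,\qquad\theta_k=\frac{\mathbb E'[gM_k]}{m_k'},\qquad\kappa=\kappa_0+\tfrac12\mathbb E'g^2.
$$

Suppose that all agents choose one option, the links follow $\mathbb P'$, and the mean reward is lowered by $g$. Then the estimate of agent $k$ falls by $\theta_k$, at a divergence cost of $\kappa$ per step.

**Lemma 4.** If the bonus is consistent and $0<\delta_k<\theta_k$ for all $k$, then

$$
\liminf_{T\to\infty}\ \max_k\frac{\eta(\delta_k,T)}{m_k'\log T}\ge\frac1\kappa.
$$

*Proof of Lemma 4:* Suppose not. Then there are $0<b<b'<1/\kappa$ and a sequence $T\to\infty$ along which

$$
\eta(\delta_k,T)\le bm_k'\log T\quad\text{for all }k.\tag{9}
$$

Fix $\varepsilon>0$ with $3\varepsilon\le\min_k(\theta_k-\delta_k)$. Let $\mathbb P$ be the law of the first $T$ steps in the instance $(0,-\varepsilon,\dots,-\varepsilon)$.

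Put $\kappa'=\kappa_0+\frac12\mathbb E'(g+1)^2$, and fix $\gamma\in(0,1)$ with $b'(\kappa+\gamma\kappa')<1$. Set

$$
n=\lceil b'\log T\rceil,\quad n'=\lceil(1+\gamma)n\rceil,\quad\beta=\gamma/5,\quad
\ell=\min_k\big[-\theta_k-C(1+d_k,n)\big]-\beta.
$$

By the growth condition we can choose $H=o(\sqrt n)$ with $H/(1+C(1,n))\to\infty$. Then $H\to\infty$ and $|\ell|=o(H)$.

*Step 1: a second law.* Let $\tau$ be the first step after $N$ at which some agent chooses an option other than $1$, or $n'+1$ if that is earlier. Whether $\tau=t$ is determined before step $t$. Define a law $\mathbb Q$ by the following changes to $\mathbb P$.

1. In the first $N$ steps all links are on. The initial reward of option $1$ is $\mathcal N(H,1)$. The initial reward of each other option is uniform on $[\ell-\beta,\ell]$.
2. For $N<t<\tau$ the links $I^t$ have law $\mathbb P'$. Given the links, $X_1^t$ is $\mathcal N(-g(I^t),1)$ if $t\le n$, and $\mathcal N(-g(I^t)-1,1)$ if $t>n$.
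3. For $\tau\le t<\tau+K$ all links are on, and $X_i^t$ is $\mathcal N(H,1)$ for every $i\ne1$. We call these rewards *raised*.

Changes 1 and 3 affect a bounded number of steps and have divergence $O(1+H^2+\ell^2)=o(n)$. By the chain rule,

$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le(\kappa+\gamma\kappa'+o(1))\,n.\tag{10}
$$

The assertions in Steps 2 and 3 hold with $\mathbb Q$-probability tending to one.

*Step 2: the first departure satisfies $n<\tau\le n'$.* Draw the variables of change 2 in advance for all $N<t\le n'$. Let $\tilde N_k(t)$ and $\tilde\mu_k(t)$ be the count and estimate of option $1$ that agent $k$ would have if all agents chose it at steps $N+1,\dots,t$. For $t<\tau$ these are the actual values, and every other option has count $1+d_k$.

For $N<t\le n$, the increments of $\tilde N_k(t)(\tilde\mu_k(t)+\theta_k+\beta)$ are i.i.d. Their law does not depend on $n$, and their mean is $\beta m_k'>0$. A random walk with positive drift has an almost surely finite infimum, and the initial value here tends to infinity in probability. Thus

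$$
\tilde\mu_k(t)>-\theta_k-\beta\ge\ell+C(1+d_k,t)\qquad(N\le t\le n).
$$

Before $\tau$, the right side bounds the indices of all other options. Hence $\tau>n$.

By the law of large numbers and $H=o(n)$, uniformly for $n\le t\le n'$,

$$
\tilde N_k(t)=(m_k'+o(1))\,t,\qquad\tilde\mu_k(t)=-\theta_k-\frac{t-n}{t}+o(1).\tag{11}
$$

Suppose that $\tau\ge n'$, and let $k$ attain the minimum in the definition of $\ell$. At time $n'-1$ its bonus for option $1$ is $o(1)$, so $Q_1^k\le-\theta_k-\gamma/2+o(1)$. Its other indices are at least

$$
\ell-\beta+C(1+d_k,n)=-\theta_k-2\gamma/5.
$$

It therefore leaves option $1$ at step $n'$. Hence $\tau\le n'$, and some agent chooses another option at step $\tau$.

*Step 3: all agents leave and none returns.* The $K$ steps of change 3 alter the estimates of option $1$ by $o(1)$. By (9) and (11), for $\tau\le t<\tau+K$ every agent has $\hat\mu_1^k(t)\le-\theta_k+\varepsilon$ and $N_1^k(t)\ge\eta(\delta_k,T)$. Consequently

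$$
Q_1^k(t)\le-\theta_k+\varepsilon+\delta_k\le-2\varepsilon.\tag{12}
$$

This bound persists up to time $T$ for as long as nobody chooses option $1$ again.

Call an agent *converted* once it has observed a raised reward. Suppose that agent $k$ has observed one from option $i$. The quantity $N_i^k(t)(\hat\mu_i^k(t)+2\varepsilon)$ then has three parts:

- The initial observations contribute at least $-o(H)$.
- The raised rewards contribute at least $H/2$.
- The observations from step $\tau+K$ onward contribute at least $-H/4$ at all times, by Lemma 1, since they have their original law.

So $Q_i^k(t)>-2\varepsilon$ from the time of conversion onward. While (12) holds, a converted agent does not choose option $1$.

The agent that leaves at step $\tau$ converts itself and its neighbors. At each further step of change 3, every converted agent converts its neighbors. The graph is connected, so all agents are converted by step $\tau+K-1$. By induction, (12) holds until $T$ and nobody returns to option $1$.

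*Step 4: return to the true law.* Let $E$ be the event that nobody chooses option $1$ at steps $3n,\dots,T$. We have shown that $\mathbb Q(E)\to1$. The data-processing inequality gives

$$
\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2.
$$

By (10), every agent has

$$
\mathbb ER^k(T)\ge\varepsilon(T-3n)\,\mathbb P(E)\ge T^{\,1-b'(\kappa+\gamma\kappa')-o(1)}.
$$

The exponent has a positive limit, which contradicts consistency. ∎

We now prove the theorem. Write $A(\Delta,T)=\Delta^2\eta(\Delta,T)/(2\log T)$. We apply Lemma 4 three times.

First take the true link law and $g=\delta'h$, where $h$ minimizes (3) and $\delta'>\delta$. Then $\theta_k\ge\delta'/\sqrt{m_k}$ and $\kappa=\delta'^2/(2\alpha^*)$. Taking $\delta_k=\delta/\sqrt{m_k}$ and letting $\delta'\downarrow\delta$ gives

$$
\liminf_T\ \max_kA(\delta/\sqrt{m_k},T)\ge\alpha^*.\tag{13}
$$

Next take the true link law, $\delta_k=\Delta$, and a constant $g\downarrow\Delta$. This gives

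$$
\liminf_TA(\Delta,T)\ge\min_km_k.\tag{14}
$$

Finally take the same $g$ and $\delta_k$ with all links on, so that $\kappa_0=\sum_kd_k\log(1/p_k)$. This gives

$$
\liminf_TA(\Delta,T)\ge(1+d_{\min})\frac{\Delta^2}{\Delta^2+2\kappa_0}.\tag{15}
$$

By (14), Lemma 3 applies. By consistency and Markov's inequality, with probability tending to one no agent makes more than $T/8$ suboptimal choices. Hence, for every $\varepsilon>0$,

$$
\Omega_i(T)\ge\frac{1-o(1)}{(1+\varepsilon)^2}\,A\big((1+\varepsilon)\Delta_i,\lfloor T/2\rfloor\big).\tag{16}
$$

By (13), for each $\varepsilon$ some $k$ has $\limsup_TA((1+\varepsilon)\delta/\sqrt{m_k},T)\ge\alpha^*$. A single $k$ serves for a sequence $\varepsilon\to0$, and (16) then proves (a).

Part (b) follows from (14) and (16), with (13) in place of (14) when the $m_k$ are equal.

In (c), $A(\Delta,T)\to\alpha$ for every $\Delta$ by (7). Then (16) gives the first inequality, and letting $\Delta\to\infty$ in (15) gives the second. ∎

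### Proof of Theorem 2

*Step 1: an exponential inequality.* We find weights $w_k\ge0$ with $\alpha\sum_kw_k>1$, and $\lambda_0\in(0,\infty]$, such that

$$
\mathbb Ee^{W/2}\le1,\qquad W=\Big(\sum_kw_k\lambda_kM_k^U\Big)^2-\sum_kw_k\lambda_k^2M_k^U,\tag{17}
$$

for every set $U$ and all real $\lambda_k$ with $0\le\lambda_k\le\lambda_0$.

In case (ii), give weight $1/(1+d_{\min})$ to one agent of minimum degree, and zero to the others. Then $W\le0$, and we take $\lambda_0=\infty$.

In case (i), let $\rho=(\alpha+\alpha^*)/(2\alpha)$ and $w_k=\rho y_k$, with $y$ from Lemma 2. Let $\lambda_0^2=2\rho(1-\rho)/K^3$. Put $V=\sum_ky_k\lambda_k^2M_k^U$.

Since $\sum_ky_k\le1$ and $M_k^U\le K$, we have $V\le K\lambda_0^2$. The Cauchy–Schwarz inequality gives $|W|\le KV\le1$. By (4), $\mathbb EW\le-\rho(1-\rho)\mathbb EV$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$
\mathbb Ee^{W/2}\le1-\tfrac12\rho(1-\rho)\,\mathbb EV+\tfrac14K^3\lambda_0^2\,\mathbb EV=1.
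$$

The condition on $c$ ensures that $2\alpha/c\le\lambda_0^2$.

*Step 2: the agents are rarely all misled.* For $t\ge N$, let $B_t$ be the event that every agent $k$ has a time $s\in[t,2t]$ with $Q_1^k(s)\le\mu_1$. Let $\tau_k$ be the first such time, or $2t$ if there is none. Put $Z_k(s)=N_1^k(s)(\mu_1-\hat\mu_1^k(s))$. For fixed $\lambda_k$ as in (17), the process

$$
\exp\sum_kw_k\Big(\lambda_kZ_k(s\wedge\tau_k)-\tfrac12\lambda_k^2N_1^k(s\wedge\tau_k)\Big)
$$

is a supermartingale starting at $1$. To see this, condition on the past, let $U$ be the set of agents about to choose option $1$, and replace $\lambda_k$ by zero for agents that have stopped. Integrating over the reward turns the next factor into $e^{W/2}$, and (17) applies.

Put $Y_k=N_1^k(\tau_k)+f(t)$ and $Y_0=1+f(t)$, so that $Y_0\le Y_k\le2KtY_0$. On $B_t$ we have $Z_k(\tau_k)\ge\sqrt{2\alpha Y_k\log t}$.

Fix $\zeta>1$ and split $B_t$ according to the integers $j_k\ge1$ with $\zeta^{j_k-1}\le Y_k/Y_0<\zeta^{j_k}$. For a given part, take

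$$
\lambda_k^2=\frac{2\alpha\log t}{\zeta^{j_k}Y_0}.
$$

In case (i) this is at most $2\alpha/c\le\lambda_0^2$. On this part, $q_k=(Y_k/(\zeta^{j_k}Y_0))^{1/2}$ lies in $[\zeta^{-1/2},1]$, and

$$
\lambda_kZ_k(\tau_k)-\tfrac12\lambda_k^2N_1^k(\tau_k)\ge\alpha(2q_k-q_k^2)\log t\ge\frac\alpha\zeta\log t.
$$

Markov's inequality and a union bound give

$$
\mathbb P(B_t)\le\big(1+\log_\zeta(2Kt)\big)^K\,t^{-\alpha\sum_kw_k/\zeta}.
$$

For $\zeta$ close to $1$, this is summable in $t$.

*Step 3: one agent corrects the others.* Fix $0<\varepsilon<\min_{i\ne1}\Delta_i/2$. Suppose that agent $k$ chooses $i\ne1$ at step $s+1$ while $Q_1^k(s)>\mu_1-\varepsilon$. Then either $\hat\mu_i^k(s)\ge\mu_i+\varepsilon$ or $C(N_i^k(s),s)>\Delta_i-2\varepsilon$. Thus

$$
N_i^k(s)\le\max\{D_\varepsilon,\ \eta(\Delta_i-2\varepsilon,s)\}.\tag{18}
$$

Let $r=\lceil\sqrt t\rceil$, and call an agent *settled* once it has chosen option $1$ a total of $r$ times. Let $G_t$ be the event that $D_\varepsilon\le t^{1/4}$ and that, whenever an agent settles, each of its neighbors has observed more than $t^{1/4}$ of those $r$ choices. For each neighbor, the links attached to those choices are i.i.d. Bernoulli variables with positive mean. By Hoeffding's inequality and Lemma 1, $\mathbb P(G_t^c)$ is summable.

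Work on $G_t\setminus B_t$ with $t$ large. Each choice of $i$ increases $N_i^k$. So by (7) and (18), up to step $3t$ each agent makes at most $Nt^{1/4}$ suboptimal choices while its index of option $1$ exceeds $\mu_1-\varepsilon$. Since $B_t$ fails, some agent is settled by time $2t$.

If an agent is settled by time $s\le3t-2r$, each neighbor $k$ has $N_1^k(s)>D_\varepsilon$. From then on $Q_1^k>\mu_1-\varepsilon$, so $k$ is settled by time $s+2r$. By connectivity, all agents are settled by time $2t+2Kr\le3t$. They all have $Q_1^k>\mu_1-\varepsilon$ from then on.

Let $L_\varepsilon$ be the last time at which some agent has $Q_1^k\le\mu_1-\varepsilon$, or zero if there is none. We have shown that $\mathbb P(L_\varepsilon\ge3t)\le\mathbb P(B_t)+\mathbb P(G_t^c)$ for large $t$. Hence $\mathbb EL_\varepsilon<\infty$.

*Step 4: counting.* By (18), whenever agent $k$ chooses $i\ne1$ at a step $s$,

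$$
N_i^k(s)\le K(1+L_\varepsilon)+D_\varepsilon+\eta(\Delta_i-2\varepsilon,s).\tag{19}
$$

Applied at agent $k$'s last choice of $i$ up to $T$, this bounds $n_i^k(T)$. Applied at the last choice of $i$ by any agent, it bounds $\min_jN_i^j(T)$. Take expectations, use (7), and let $\varepsilon\to0$. ∎

### Proof of Theorem 3

Let $z_k\ge0$ have sum $\bar z$, and let $w>0$. Then

$$
(1-p_k)z_k+p_k\bar z\ge w\ \text{ for all }k\quad\Longrightarrow\quad\bar z\ge Sw.\tag{20}
$$

Indeed, after scaling to $w=1$, the hypothesis gives $\bar z\ge\sum_{k:\,p_k<1}(1-p_k\bar z)_+/(1-p_k)$. By (8), this is impossible if $\bar z<S$.

For (a), write $u=u(\Delta_i)$ and $\bar n(t)=\sum_kn_i^k(t)$. The following statements hold almost surely. By (19), every agent makes $O(\log t)$ suboptimal choices. The strong law for the links attached to choices of $i$ then gives

$$
N_i^k(t)=(1-p_k)n_i^k(t)+p_k\bar n(t)+o(\log t).
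$$

Lemma 3, (7) and the continuity of $u(\cdot)$ give $N_i^k(t)\ge(u-o(1))\log t$ for every $k$. By (20),

$$
\bar n(t)\ge(Su-o(1))\log t.\tag{21}
$$

At the steps $t$ at which agent $k$ chooses $i$, (19) gives $N_i^k(t)\le(u+o(1))\log t$. At those steps, therefore,

$$
(1-p_k)\,n_i^k(t)\le\big((1-p_kS)u+o(1)\big)\log t.
$$

If $p_kS>1$, which includes the case $p_k=1$, there are only finitely many such steps. In every case $\limsup_Tn_i^k(T)/\log T\le x_ku$.

These upper bounds sum to $Su$, so (21) forces $n_i^k(T)/\log T\to x_ku$ for each $k$. Inequality (19) supplies an integrable dominating variable, so the expectations also converge.

For (b), (2) and (20) give $\sum_k\mathbb En_i^k(T)\ge S\,\mathbb E\min_kN_i^k(T)$ for every bonus. Theorem 1(a) and (c) then give the lower bounds $\alpha^*S$ and $KS$. By part (a) and (7), the bonuses of Theorem 2 have small-gap group regret $\alpha S$. Let $\alpha\downarrow\alpha^*$ in case (i) and $\alpha\downarrow K$ in case (ii). ∎
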